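# FedLion-LM: Fast Adaptive Federated Optimization without a Heterogeneity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL), the FedLion algorithm of Tang and Chang runs the Lion optimizer on sampled clients and averages their models and momentums. Its convergence theorem asserts an $O(T^{-1/2})$ rate for the $\ell_1$ gradient norm after $T$ rounds, provided that the relative $\ell_1$ heterogeneity $\alpha$ is below $1/3$. We remove this threshold with FedLion-LM, whose server stores larger gradient entries in momentum buffers with longer memory. With exact local gradients, it attains $O(T^{-1/2})$ for **every** finite $\alpha$, with no explicit dependence on the dimension or on the total number of clients. This rate is minimax optimal for fixed $\alpha\ge2$ and a fixed number of participants. With gradient noise, its leading term has linear speedup and does not involve $\alpha$. For FedLion itself, we prove the exact-gradient rate $O(T^{-1/2})$ for $\alpha<1$ and the rate $O(T^{-1/4})$ for every $\alpha$, together with a matching lower bound for large $\alpha$. We also show that the original theorem is false for noisy gradients.

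## 1. Introduction

### 1.1 Federated Learning with Sampled Clients

We study FL with one server and $N$ clients [3], who jointly solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1N\sum_{i=1}^N f_i(x).$$

In each of $T$ rounds, $n$ sampled clients perform $E$ local steps. Both $N$ and $d$ may be much larger than $nT$. We therefore seek guarantees that involve neither of them, for clients that keep no state between rounds.

### 1.2 Sign-Based Adaptive Optimization for Federated Learning

Lion [2], like signSGD [4], moves along a sign vector, so its natural stationarity measure is $\|\nabla f\|_1$. Tang and Chang [1] adapted it to FL. They assume $\|\nabla f_i-\nabla f\|_1\le\alpha\|\nabla f\|_1$ and state a bound of order $(1-3\alpha)^{-1}T^{-1/2}$.

Later analyses give $O(\sqrt d\,T^{-1/4})$ for centralized Lion [5]. For distributed Lion they give $O(\sqrt d\,(nT)^{-1/4})$, or $O(\sqrt d\,(nT)^{-1/3})$ with variance reduction [6]. FedMuon [8] covers local sign steps without a heterogeneity assumption. It stores control variates on clients, and its main rate is stated for full participation. The closest dimension-free result for Lion is that of Yu et al. [7], who allow relative noise if it is bounded *in each coordinate separately*.

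None of these results gives a dimension-free $T^{-1/2}$ rate under client sampling and the $\ell_1$ condition of [1]. In Euclidean geometry, the analogous strong growth condition yields this rate for any constant [11]. In $\ell_1$, however, errors with disjoint supports do not cancel when averaged. Indeed, noise bounded only in $\ell_1$ leads to a dimension-dependent lower bound for sign descent with momentum [9].

We overcome this obstacle with *layered momentum* (LM). The table summarizes our results for exact local gradients and sampled clients.

| Method | Heterogeneity | Rate |
|---|---|---|
| FedLion, as stated in [1] | $\alpha<1/3$ | $O(T^{-1/2})$ |
| **FedLion-LM (Theorem 1)** | **every $\alpha$** | $O(T^{-1/2})$ |
| FedLion (Theorem 2a) | $\alpha<1$ | $O(T^{-1/2})$ |
| FedLion (Theorem 2b) | every $\alpha$ | $O(T^{-1/4})$ |
| FedLion, any tuning, $n=E=1$ (Theorem 3) | large constant $\alpha$ | $\Omega(T^{-1/4})$ |
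| Any algorithm, fixed $n$ (Theorem 4) | $\alpha\ge2$ | $\Omega(T^{-1/2})$ |

Several ingredients have precedents. AggMo [14] and AdEMAMix [15] use multiple momentum buffers, but feed every gradient to every buffer. Our error recursion follows Cutkosky and Mehta [12], and Cheng et al. [13] showed that momentum counters heterogeneity in FL. Our hard instances build on the skewed-noise and oscillating constructions for signSGD in [10, 16]. The new algorithmic step is to route each entry to one buffer according to its magnitude.

## 2. Adaptive Federated Optimization with Layered Momentum

### 2.1 Periodic Averaging with Magnitude-Dependent Memory

We first recall FedLion. In round $t=0,\dots,T-1$, the server draws a uniform set $S_t$ of $n$ clients. Each $i\in S_t$ sets $x^i_{t,0}=x_t$ and $m^i_{t,0}=m_t$. For $s=1,\dots,E$, it computes a minibatch gradient $g^i_{t,s}$ at $x^i_{t,s-1}$ and updates

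$$
\begin{aligned}
v^i_{t,s}&=\beta_1m^i_{t,s-1}+(1-\beta_1)g^i_{t,s},\\
x^i_{t,s}&=x^i_{t,s-1}-\gamma\operatorname{Sign}(v^i_{t,s}),\\
m^i_{t,s}&=\beta_2m^i_{t,s-1}+(1-\beta_2)g^i_{t,s}.
\end{aligned}\tag{1}
$$

Here $\beta_1,\beta_2\in[0,1)$, $m_0=0$ and $\operatorname{Sign}(0)=0$. FedLion averages the final local models and momentums to obtain $x_{t+1}$ and $m_{t+1}$. Algorithm 1 changes only the construction of $m_{t+1}$. We write $v(j)$ for coordinate $j$ of a vector $v$.

> **Algorithm 1: FedLion-LM**
>
> **Input:** FedLion's parameters, $\theta\in(0,1]$, and thresholds $\tau_1,\dots,\tau_d>0$. Set $\theta_k=2^{-k}\theta$ and $m_0^{(k)}=0$ for $k\ge0$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. The server samples $S_t$ and sends $x_t$ and $m_t=\sum_km_t^{(k)}$.
> 2. Each $i\in S_t$ runs (1) and forms $\Delta^i_t=\sum_s\operatorname{Sign}(v^i_{t,s})$ and $g^i_t=\frac1E\sum_sg^i_{t,s}$.
> 3. Independently, it averages $E$ fresh minibatch gradients at $x_t$ into a pilot vector $p^i_t$, and draws $U$ with density $6(u-1)(2-u)$ on $[1,2]$. It sets
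> $$\ell^i_t(j)=\min\{k\ge0:\ |p^i_t(j)|\le2^k\tau_jU\}$$
> and uploads $\Delta^i_t$, $g^i_t$ and $\ell^i_t$.
> 4. The server sets $x_{t+1}=x_t-\frac\gamma n\sum_{i\in S_t}\Delta^i_t$ and
> $$m^{(k)}_{t+1}(j)=(1-\theta_k)m^{(k)}_t(j)+\frac{\theta_k}n\sum_{i\in S_t}g^i_t(j)\,\mathbf 1\{\ell^i_t(j)=k\}.$$

As in FedLion, the uplink contains only one full-precision vector. The number of nonzero buffers is logarithmic in the largest ratio $|p^i_t(j)|/\tau_j$ seen so far. With exact gradients, the pilot equals $g^i_{t,1}$ and costs nothing extra.

An entry of size $2^k\tau_j$ is remembered $2^k$ times longer than a small one. Its contribution to the variance is then linear, rather than quadratic, in its size. The staleness it causes is also linear in its size. An $\ell_1$ assumption can therefore control both effects.

### 2.2 Convergence Analysis

**Assumption 1.**

- **A.1** Minibatches are drawn independently. A minibatch gradient of client $i$ at $x$ has mean $\nabla f_i(x)$, and its coordinate $j$ has variance at most $\sigma_j^2$.
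- **A.2** There are $L_j>0$ with $|\partial_jf_i(x)-\partial_jf_i(y)|\le L_j\|x-y\|_\infty$ for all $i,j,x,y$.
- **A.3** We have $f\ge f^*$ and $f(x_0)-f^*\le D$, where $D>0$.
- **A.4** For some finite $\alpha\ge0$ and all $x$,
$$\frac1N\sum_{i=1}^N\|\nabla f_i(x)-\nabla f(x)\|_1\le\alpha\|\nabla f(x)\|_1.$$

The smoothness inequality printed in [1] omits its distance factor. Our A.2 supplies $\|x-y\|_\infty$, which also covers the reading with $|x(j)-y(j)|$. It is stronger than the quadratic-bound smoothness used in [4, 7]. Our A.4 is weaker than its counterpart in [1], since it averages over clients and does not restrict $\alpha$.

Put $\bar L=\sum_jL_j$, $\bar\sigma=\sum_j\sigma_j$ and $\rho=1+\alpha$. With $\bar x_{t,s}$ the average local model, we use the criterion of [1]:

$$\mathcal G=\frac1{TE}\sum_{t=0}^{T-1}\sum_{s=0}^{E-1}\mathbb E\|\nabla f(\bar x_{t,s})\|_1.$$

Each upper bound specifies an accuracy $\varepsilon$ and uses

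$$\theta=\frac{\bar LD}{\varepsilon^2T},\qquad\gamma=\frac{D}{\varepsilon ET}.\tag{2}$$

In the theorems and proofs, $O(\cdot)$ hides only absolute constants.

**Theorem 1.** *Let Assumption 1 hold with any $\alpha\ge0$, and define*

$$\varepsilon=\max\left\{\sqrt{\frac{\bar LD}{T}},\ \ \rho\sqrt{\frac{\bar LD}{nT}},\ \ \Big(\frac{\bar LD\bar\sigma^2}{nET}\Big)^{1/4},\ \ \Big(\frac{\rho^{3/2}\bar LD\bar\sigma}{n\sqrt E\,T}\Big)^{1/3}\right\}.$$

*Run Algorithm 1 with (2), with $\tau_j=112\rho\varepsilon L_j/\bar L+12\sigma_j\sqrt{\rho/E}$, and with any $\beta_1,\beta_2$ for which $b=1-\beta_1\beta_2^{E-1}$ satisfies $b\alpha\le1/8$ and $b\bar\sigma\le\varepsilon$. Then $\mathcal G=O(\varepsilon)$. In particular, if $\bar\sigma=0$, then*

$$\mathcal G=O\left(\sqrt{\frac{\bar LD}{T}\Big(1+\frac{\alpha^2}{n}\Big)}\right).$$

Thus heterogeneity costs a factor $\sqrt{1+\alpha^2/n}$, in place of the pole $(1-3\alpha)^{-1}$. With noise, the leading term is $(\bar LD\bar\sigma^2/(nET))^{1/4}$ for every $\alpha$. The coefficients $\beta_1=1-T^{-1/2}$ and $\beta_2=1-T^{-1}$ of [1] are admissible for all large $T$.

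The range of the unmodified algorithm can also be enlarged.

**Theorem 2.** *Let Assumption 1 hold. Run FedLion with (2) and $\beta_1=\beta_2=(1-\theta)^{1/E}$. Define*

$$\varepsilon_0=\max\left\{\sqrt{\frac{2\bar LD}T},\ \Big(\frac{\bar LD\bar\sigma^2}{nET}\Big)^{1/4},\ \Big(\frac{\bar LD\bar\sigma}{\sqrt E\,T}\Big)^{1/3}\right\}.$$

*(a) If $\alpha<1$ and $\varepsilon=\varepsilon_0$, then $\mathcal G=O\big(\frac{\varepsilon}{1-\alpha}\log\frac2{1-\alpha}\big)$.*

*(b) For any $\alpha$, if $\varepsilon=\max\big\{\varepsilon_0,\ \sqrt{4\rho\bar LD/T},\ (\rho\bar L^2D^2/(nT))^{1/4}\big\}$, then $\mathcal G=O(\varepsilon)$.*

### 2.3 Lower Bounds

The next theorem shows that retuning FedLion cannot yield Theorem 1. It also explains why our noise terms differ from the term $\bar\sigma/\sqrt{nT}$ in [1].

**Theorem 3.** *There are absolute constants $c,C,\alpha_0>0$ such that the following holds for FedLion with $n=E=1$.*

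*(a) For all $T,\gamma,\beta_1,\beta_2$, some problem with $\bar L,D\le C$, $\bar\sigma=0$ and $\alpha=\alpha_0$ gives $\mathcal G\ge cT^{-1/4}$. This problem satisfies the heterogeneity bound for every individual client. The same lower bound holds with $\alpha=0$ and $\bar\sigma\le C$.*

*(b) There is one convex problem with $d=1$, $\alpha=0$ and bounded noise on which the tuning $\gamma=T^{-1/2}$, $\beta_1=1-T^{-1/2}$, $\beta_2=1-T^{-1}$ gives $\mathcal G\ge c$ for all $T$.*

The problem in (b) also satisfies the smoothness condition exactly as printed in [1]. Hence Theorem 1 of [1] fails for noisy gradients, even if its constants may depend on the problem.

**Theorem 4.** *Fix $\bar L,D>0$ and $n,T\ge1$. Consider any randomized algorithm that contacts at most $nT$ clients, even one that learns their entire objectives. There is a problem satisfying Assumption 1 with $\alpha=2$ and $\bar\sigma=0$ on which its output obeys $\mathbb E\|\nabla f(\hat x)\|_1\ge\frac12\sqrt{\bar LD/(nT)}$.*

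For exact gradients, fixed $n$ and fixed $\alpha\ge2$, the minimax error is therefore $\Theta(\sqrt{\bar LD/T})$. A uniformly chosen iterate of FedLion-LM attains it.

## 3. Proofs

### 3.1 Preliminaries

Write $\operatorname{avg}_i$ for the average over all $N$ clients, and $\mathcal F_t$ for the history before $S_t$ is drawn. By A.2,

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac{\bar L}2\|y-x\|_\infty^2.\tag{3}$$

Minimizing over $y$ gives $\|\nabla f(x_0)\|_1^2\le2\bar LD$. By A.4,

$$\operatorname{avg}_i\|\nabla f_i(x)\|_1\le\rho\|\nabla f(x)\|_1.\tag{4}$$

The first lemma turns (4) into a second-moment bound of the expected-smoothness type [17]. It does not require the individual $f_i$ to be bounded below.

**Lemma 1.** *For every $x$, $\ \operatorname{avg}_i\sum_j(\partial_jf_i(x))^2/L_j\le2\rho(f(x)-f^*)$.*

*Proof.* Fix $r>\max_{i,j}|\partial_jf_i(x)|/L_j$ and an integer $K\ge1$, and put $h=r/K$. Let $y_0=x$ and $y_{k+1}=y_k-h\operatorname{Sign}(\nabla f(y_k))$. Then $\|y_k-x\|_\infty\le kh$. By (3), (4) and A.2,

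$$f(x)-f^*+\frac{\bar Lrh}2\ \ge\ h\sum_{k<K}\|\nabla f(y_k)\|_1\ \ge\ \frac h\rho\sum_{k<K}\operatorname{avg}_i\sum_j\big(|\partial_jf_i(x)|-L_jkh\big)_+.$$

Let $K\to\infty$ and use $\int_0^\infty(|a|-Lz)_+\,dz=a^2/(2L)$. ∎

For Theorems 1 and 2, put $\eta=\gamma E$, $\nu_j=\sigma_j/\sqrt E$ and $\bar\nu=\sum_j\nu_j$. By (2),

$$\eta T\varepsilon=D,\qquad \bar L\eta=\theta\varepsilon\le\varepsilon.$$

Since $\sum_{t<T}(1-\theta)^t\le\min\{T,1/\theta\}\le\sqrt{T/\theta}$, we also have

$$\frac1T\sum_{t<T}(1-\theta)^t\|\nabla f(x_0)\|_1\le\sqrt2\,\varepsilon.\tag{5}$$

Let $G_t=\mathbb E\|\nabla f(x_t)\|_1$ and $G=\frac1T\sum_{t<T}G_t$. All local models of round $t$, and $x_{t+1}$, lie within $\ell_\infty$ distance $\eta$ of $x_t$. Hence $G$ is finite and $\mathcal G\le G+\varepsilon$, so it suffices to bound $G$.

Let $V_t$ and $R_t$ be the expected averages, over $i\in S_t$ and $s$, of $\|v^i_{t,s}\|_1$ and $\|v^i_{t,s}-\nabla f(x_t)\|_1$ respectively. Since $\langle a,\operatorname{Sign}v\rangle\ge\|v\|_1-\|v-a\|_1$, inequality (3) and the triangle inequality give

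$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\eta\big(V_t-R_t-\tfrac\varepsilon2\big),\qquad V_t\ge G_t-R_t.\tag{6}$$

Telescoping yields

$$\frac1T\sum_{t<T}(V_t-R_t)\le\tfrac32\varepsilon.\tag{7}$$

Finally, let $X_1,\dots,X_N$ be independent scalars, independent of a uniform $n$-subset $S$. The law of total variance and the variance formula for sampling without replacement give

$$\operatorname{Var}\Big(\frac1n\sum_{i\in S}X_i\Big)\le\frac1n\operatorname{avg}_i\mathbb EX_i^2.\tag{8}$$

To apply this given $\mathcal F_t$, we imagine that all clients execute round $t$ and only those in $S_t$ report.

### 3.2 Proof of Theorem 1

Fix a coordinate $j$ and abbreviate $L_j,\nu_j,\tau_j$ to $L,\nu,\tau$. Let $\chi(u)=\mathbb P(U\ge|u|)$. This function equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Its derivative is bounded by $3/2$ and is $6$-Lipschitz. For $k\ge0$, put

$$\chi_k(a)=\chi\big(a/(2^k\tau)\big),\qquad w_k=\chi_k-\chi_{k-1},\qquad\phi_k(a)=a\,w_k(a),$$

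with $\chi_{-1}=0$. A pilot value $p$ produces level $k$ with probability $w_k(p)$. In particular, $w_k\ge0$ and $\sum_kw_k=1$.

**Lemma 2.** *Let $a,a'\in\mathbb R$, and let $\xi$ have mean zero and variance at most $\nu^2$. Then:*

1. $\sum_k(2^k-1)|\phi_k(a)|\le2a^2/\tau$.
2. $\sum_k2^k|\phi_k(a')-\phi_k(a)|\le|a'-a|\big(1+7(|a|+|a'-a|)/\tau\big)$.
3. $\sum_k|\mathbb Ew_k(a+\xi)-w_k(a)|\le8\nu^2/\tau^2$.
4. $a^2\sum_k2^{-k}\,\mathbb Ew_k(a+\xi)\le4\tau|a|+4\nu^2$.

*Proof.* For item 1, note that $k\ge1$ and $w_k(a)>0$ imply $2^k<2|a|/\tau$.

For item 2, the sum $\sum_k2^k|\phi_k'(a)|$ equals $1$ when $|a|<\tau$. Suppose $|a|=v2^q\tau$ with $v\in(1,2)$ and an integer $q\ge0$. Only $w_q=\chi(v)$ and $w_{q+1}=1-\chi(v)$ are nonzero, and both satisfy $|aw'(a)|\le3v/2$. The sum is then at most $2^{q+1}+3\cdot2^q\cdot\frac32v\le7|a|/\tau$. Integrate from $a$ to $a'$.

For item 3, Taylor's theorem gives $|\mathbb E\chi_k(a+\xi)-\chi_k(a)|\le3\nu^2/(4^k\tau^2)$. Sum over $k$, noting that each $\chi_k$ occurs in two weights.

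For item 4, assume $a\ne0$. If $w_k(p)>0$, then $|p|<2^{k+1}\tau$. On the event $|\xi|\le|a|/2$, this gives $\sum_k2^{-k}w_k(a+\xi)\le4\tau/|a|$. The complementary event has probability at most $4\nu^2/a^2$, and the sum never exceeds $1$. ∎

**Error decomposition.** Define

$$a^i_t=\partial_jf_i(x_t),\qquad\mu_{t,k}=\operatorname{avg}_i\phi_k(a^i_t),\qquad A_j=\frac1T\sum_{t<T}\mathbb E\operatorname{avg}_i|a^i_t|.$$

Then $\sum_k\mu_{t,k}=\partial_jf(x_t)$, and (4) gives $\sum_jA_j\le\rho G$.

By A.1 and A.2, $g^i_t(j)=a^i_t+e^i_t+\xi^i_t$, where $|e^i_t|\le L\eta$. The term $\xi^i_t$ is an average of $E$ martingale differences, so it has conditional mean zero and variance at most $\nu^2$. Write the input to buffer $k$ as

$$\frac1n\sum_{i\in S_t}g^i_t(j)\mathbf 1\{\ell^i_t(j)=k\}=\mu_{t,k}+B_{t,k}+z_{t,k},$$

where $B_{t,k}$ is $\mathcal F_t$-measurable and $\mathbb E[z_{t,k}\mid\mathcal F_t]=0$. Given $\mathcal F_t$, the level $\ell^i_t(j)$ is independent of $g^i_t(j)$. Item 3 of Lemma 2, applied to the pilot noise, therefore yields

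$$\sum_k|B_{t,k}|\le L\eta+\frac{8\nu^2}{\tau^2}\operatorname{avg}_i|a^i_t|.\tag{9}$$

Put $q_k=1-\theta_k$. Unrolling the recursion for $m^{(k)}_t(j)-\mu_{t,k}$ and summing over $k$ gives

$$m_t(j)-\partial_jf(x_t)=-\sum_kq_k^t\mu_{0,k}+\sum_{u<t}\sum_kq_k^{t-1-u}\big[\theta_kB_{u,k}-(\mu_{u+1,k}-\mu_{u,k})+\theta_kz_{u,k}\big].$$

All these series converge absolutely. For each of the four terms, we bound the expected absolute value, averaged over $t<T$ and summed over $j$.

**Initialization.** We have

$$\sum_kq_k^t\mu_{0,k}=q_0^t\,\partial_jf(x_0)+\sum_k(q_k^t-q_0^t)\mu_{0,k}.$$

The numbers $q_k^t-q_0^t$ are nonnegative, and their sum over $t\ge0$ is $(2^k-1)/\theta$. By (5), item 1 and Lemma 1, the contribution is at most

$$\sqrt2\,\varepsilon+\frac2{\theta T}\sum_j\frac{\operatorname{avg}_i(\partial_jf_i(x_0))^2}{\tau_j}\le\sqrt2\,\varepsilon+\frac{4\bar LD}{112\,\varepsilon\theta T}\le2\varepsilon.$$

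**Bias.** Since $\sum_{t>u}\theta_kq_k^{t-1-u}=1$ and $\tau_j^2\ge144\rho\nu_j^2$, inequality (9) bounds the contribution by

$$\bar L\eta+\sum_j\frac{8\nu_j^2A_j}{\tau_j^2}\le\varepsilon+\frac G{18}.$$

**Staleness.** We have $\sum_{t>u}q_k^{t-1-u}=2^k/\theta$ and $|a^i_{u+1}-a^i_u|\le L\eta$. Moreover, $L_j\eta/\theta=\varepsilon L_j/\bar L\le\tau_j/(112\rho)$. Item 2 bounds the contribution by

$$\sum_j\frac{L_j\eta}\theta\Big(1+\frac{7(A_j+L_j\eta)}{\tau_j}\Big)\le2\varepsilon+\frac G{16}.$$

**Fluctuation.** Let $Z_t=\sum_{u<t}\sum_k\theta_kq_k^{t-1-u}z_{u,k}$. Its summands in $u$ are martingale differences. Each is the conditionally centered average over $S_u$ of $\theta_\ell q_\ell^{t-1-u}g^i_u(j)$, where $\ell=\ell^i_u(j)$. Using (8) and $\sum_{h\ge0}\theta_\ell^2q_\ell^{2h}\le\theta_\ell$, we obtain

$$\frac1T\sum_{t<T}\mathbb EZ_t^2\le\frac\theta{nT}\sum_{u<T}\operatorname{avg}_i\mathbb E\big[2^{-\ell^i_u(j)}g^i_u(j)^2\big]\le\frac\theta n\big(12\tau A_j+15\nu^2+3L^2\eta^2\big).$$

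The last step uses $(a+e+\xi)^2\le3(a^2+e^2+\xi^2)$ and item 4.

Put $\bar\tau=\sum_j\tau_j$. By Jensen's inequality and Cauchy–Schwarz, the contribution is at most

$$\sqrt{\frac{12\theta\rho\bar\tau G}n}+4\bar\nu\sqrt{\frac\theta n}+2\varepsilon\ \le\ \frac G8+\frac{24\theta\rho\bar\tau}n+4\bar\nu\sqrt{\frac\theta n}+2\varepsilon.$$

The last three entries in the definition of $\varepsilon$ give, respectively,

$$\theta\rho^2/n\le1,\qquad\bar\nu\sqrt{\theta/n}\le\varepsilon,\qquad\theta\rho^{3/2}\bar\nu/n\le\varepsilon.$$

Since $\bar\tau=112\rho\varepsilon+12\sqrt\rho\,\bar\nu$, the contribution is at most $G/8+O(\varepsilon)$.

**Local steps.** Each $v^i_{t,s}$ is a convex combination of $m_t$ and the client's local gradients. The latter have total weight $1-\beta_1\beta_2^{s-1}\le b$. Hence

$$R_t\le\mathbb E\|m_t-\nabla f(x_t)\|_1+b(\alpha G_t+\bar L\eta+\bar\sigma)\le\mathbb E\|m_t-\nabla f(x_t)\|_1+\frac{G_t}8+2\varepsilon.$$

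Adding all contributions gives $\frac1T\sum_{t<T}R_t\le\frac38G+O(\varepsilon)$. By (6) and (7), $G\le\frac34G+O(\varepsilon)$, which proves the theorem. ∎

### 3.3 Proof of Theorem 2

Write $\beta=\beta_1=\beta_2$. Since $\varepsilon\ge\varepsilon_0$, we have $\theta\le1/2$, $\bar\nu\sqrt{\theta/n}\le\varepsilon$ and $\bar\nu\theta\le\varepsilon$. Also, $1-\beta\le-\log(1-\theta)/E\le2\theta/E$.

Fix $t$ and $s$, choose $i$ uniformly from $S_t$, and put $v=v^i_{t,s}=m^i_{t,s}$. The gradients of round $u$ enter $v$ with total weight $\pi_u$, where

$$\pi_t=1-\beta^s\le\theta,\qquad\pi_u=\beta^s\theta(1-\theta)^{t-1-u}\quad(u<t).$$

The remaining weight $\beta^s(1-\theta)^t$ belongs to $m_0=0$, and we regard it as having age $t$. The total weight of age greater than $k$ is at most $(1-\theta)^k$, so the mean age is at most $1/\theta$.

For $u<t$, let $h_u$ be the average of $\nabla f_{i'}(x_u)-\nabla f(x_u)$ over $i'\in S_u$. Let $h_t=\nabla f_i(x_t)-\nabla f(x_t)$. Then $\mathbb E[h_u\mid\mathcal F_u]=0$ and $\mathbb E\|h_u\|_1\le\alpha G_u$. We claim that

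$$v=\nabla f(x_t)+\sum_{u\le t}\pi_uh_u+e,\qquad\mathbb E\|e\|_1\le W_t:=(1-\theta)^t\|\nabla f(x_0)\|_1+6\varepsilon.\tag{10}$$

Indeed, $e$ collects four errors:

- Replacing $m_0$ by $\nabla f(x_0)$ costs at most the first term of $W_t$.
- Replacing each $\nabla f(x_u)$ by $\nabla f(x_t)$ costs at most $\bar L\eta/\theta=\varepsilon$.
- Replacing the local query points by $x_u$ costs at most $\bar L\eta\le\varepsilon$.
- The minibatch errors are orthogonal, and their squared weights sum to at most $(1-\beta)/n+E(1-\beta)^2$. They cost at most $\bar\nu(\sqrt{2\theta/n}+2\theta)\le4\varepsilon$.

By (5), $\sum_{t<T}W_t\le8\varepsilon T$.

**Part (a).** Since $G_u\le G_t+\bar L\eta(t-u)$, every set $J\subseteq\{0,\dots,t\}$ satisfies

$$\sum_{u\in J}\pi_uG_u\le G_t\sum_{u\in J}\pi_u+\varepsilon.\tag{11}$$

Together with (10), this gives $R_t\le\alpha G_t+\varepsilon+W_t$.

Put $\delta=1-\alpha$, $H=\lceil\theta^{-1}\log(2/\delta)\rceil$, $t'=\max\{0,t-H\}$ and $\psi=\operatorname{Sign}(\nabla f(x_{t'}))$. By A.2,

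$$\langle\psi,\nabla f(x_t)\rangle\ge\|\nabla f(x_t)\|_1-2\theta H\varepsilon.$$

For $u\ge t'$ we have $\mathbb E\langle\psi,h_u\rangle=0$. The rounds $u<t'$ have total weight at most $(1-\theta)^H\le\delta/2$. Using $\|v\|_1\ge\langle\psi,v\rangle$ with (10) and (11), we get

$$V_t\ge(1-\delta/2)G_t-2\theta H\varepsilon-\varepsilon-W_t.$$

Thus $V_t-R_t\ge\delta G_t/2-2(\theta H+1)\varepsilon-2W_t$. Since $\theta H\le1+\log(2/\delta)$, inequality (7) proves (a).

**Part (b).** Here $\theta\le1/(4\rho)$ and $\theta\rho\bar LD/n\le\varepsilon^2$. Let $F=\max_{t\le T}(\mathbb Ef(x_t)-f^*)$, which is finite, and let $Z=\sum_{u<t}\pi_uh_u$. We have $\sum_{u<t}\pi_u^2\le\theta$. By Cauchy–Schwarz, orthogonality, (8) and Lemma 1,

$$\mathbb E\|Z\|_1\le\Big(\bar L\sum_j\frac{\mathbb EZ(j)^2}{L_j}\Big)^{1/2}\le\sqrt{\frac{2\theta\rho\bar LF}n}\le\varepsilon\sqrt{2F/D}.$$

Also $\pi_t\mathbb E\|h_t\|_1\le G_t/4$. Hence $R_t\le G_t/4+\varepsilon\sqrt{2F/D}+W_t$. Summing (6) and using $\eta T\varepsilon=D$ gives, for all $k\le T$,

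$$\mathbb Ef(x_k)-f^*+\frac\eta2\sum_{t<k}G_t\le18D+3\sqrt{FD}.$$

It follows that $F\le18D+3\sqrt{FD}$, so $F\le36D$. Taking $k=T$ now gives $G\le72\varepsilon$. ∎

### 3.4 Proof of Theorem 3

In this subsection we set

$$\varepsilon=T^{-1/4},\quad h=\gamma/\varepsilon,\quad\theta=1-\beta_2,\quad K=\frac{\beta_1}{1-\beta_1},\quad\omega=(1+K)\theta,\quad M_t=Km_t.$$

With $g_t$ the gradient received in round $t$, FedLion becomes

$$x_{t+1}=x_t-\gamma\operatorname{Sign}(M_t+g_t),\qquad M_{t+1}=(1-\theta)M_t+K\theta g_t.$$

We use the maximal ergodic inequality [18] in the following form. If $(I_t)_{t\ge0}$ is a stationary sequence with values in $[0,1]$, then

$$\mathbb P\Big(\sum_{t<k}I_t\le k/4\ \text{ for all }k\ge1\Big)\ge1-4\,\mathbb EI_0.\tag{12}$$

The following three cases cover all parameters.

**Case 1: $\theta\ge T^{-1/2}$.** Fix three $C^\infty$ functions on $\mathbb R$:

- $\lambda$ takes values in $(0,1]$, equals $e^y$ for $y\le-1$, and equals $1$ for $y\ge0$.
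- $\kappa$ is at least $1$, equals $1$ for $y\le-1$, and equals $2y+2$ for $y\ge0$.
- $q$ has compact support and satisfies $q(z)=z$ on $[-1,1]$.

The function $P(u,y)=\kappa(y)q(u/\kappa(y))$ has bounded first and second derivatives, and it is bounded on $\{y\le0\}$. Also, $|\lambda'|+|\lambda''|=O(\lambda)$, and both derivatives vanish for $y\ge0$. Therefore $Q(u,y)=\lambda(y)P(u,y)$ has bounded second derivatives and satisfies $\|\nabla Q(u,y)\|_1=O(\lambda(y))$.

Take $d=N=\lceil100/\theta\rceil$ and $x_0=0$. With $y(x)=\frac1N\sum_jx(j)$, define

$$F_i(x)=\int_{-\infty}^{y(x)}\lambda(z)\,dz+2Q(x(i),y(x))-\frac2N\sum_jQ(x(j),y(x)),\qquad f_i(x)=F_i(x/\sqrt N).$$

The average $F$ of the $F_i$ is the integral alone. Thus $D=O(1)$, $\|\nabla F(x)\|_1=\lambda(y(x))$, and $\|\nabla F_i-\nabla F\|_1=O(\|\nabla F\|_1)$ for every $i$. Each $\partial_jF_i$ is $O(1)$-Lipschitz in $\ell_\infty$. After rescaling, $L_j=O(1/N)$ and $\bar L=O(1)$.

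On the cone $\mathcal C=\{x:\|x\|_\infty\le2y(x)\}$, we have

$$\partial_jf_i(x)=N^{-3/2}\big(2N\,\mathbf 1\{i=j\}-1\big),\qquad\|\nabla f(x)\|_1=N^{-1/2}\ge\varepsilon/11.$$

Extend the sampled clients to a two-sided i.i.d. sequence $(i_t)_{t\in\mathbb Z}$, and put $W=\lceil5/\theta\rceil$. Let $I_t(j)$ indicate that $j\in\{i_{t-W},\dots,i_t\}$ or that

$$2N\theta\sum_{k>W}(1-\theta)^{k-1}\mathbf 1\{i_{t-k}=j\}\ge\tfrac12.$$

The union bound and Markov's inequality give $\mathbb EI_t(j)\le(W+1)/N+4e^{-5}<1/8$.

Suppose that $x_0,\dots,x_t\in\mathcal C$ and $I_t(j)=0$. Then $g_t(j)<0$, and

$$N^{3/2}m_t(j)=2N\theta\sum_{k=1}^t(1-\theta)^{k-1}\mathbf 1\{i_{t-k}=j\}-\big(1-(1-\theta)^t\big)\le0.$$

Indeed, the sum vanishes if $t\le W$. If $t>W$, the first term is below $1/2$ and the subtracted term exceeds $1/2$. Coordinate $j$ therefore increases by $\gamma$.

Apply (12) to $\frac1N\sum_jI_t(j)$. On an event of probability at least $1/2$, induction gives $y(x_t)\ge\gamma t/2$ for all $t$. The induction continues because $\|x_t\|_\infty\le\gamma t$ then places $x_t$ in $\mathcal C$. Hence $\mathcal G\ge\varepsilon/22$.

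**Case 2: $\theta<T^{-1/2}$, $h\le1/2$ and $\omega\ge2h$.** Take $d=1$, identical clients and $x_0=0$. For $z\ge0$, put

$$Y(z)=2-2e^{-z}+\sin z,\qquad Y_h(z)=\frac{Y(z+h)-Y(z)}h.$$

We have $0\le Y\le3$, $|Y'|\le3$ and $|Y''|\le3$. Moreover,

$$Y_h(z)+2Y(z)>0\qquad(z\ge0).\tag{13}$$

For $z\le1$, this holds because $Y'>0$ on $[0,3/2]$. For $z\ge1$, it holds because $Y\ge0.9$ and $Y'\ge-1$.

Let $\mu=\min\{\theta/h,2\}$. On $[0,\gamma T]$, define

$$f'(x)=-\varepsilon\big(Y_h(x/\varepsilon)+\mu Y(x/\varepsilon)\big).$$

On each side of this interval, bring $f'$ to zero with slope $\pm1$ and keep it there. Then $\bar L\le9$. On the interval, $f(0)-f(x)\le3\varepsilon^2+3\varepsilon\mu\gamma T\le3\varepsilon^2+3\theta\varepsilon^2T\le6$. The extensions change $f$ by $O(\varepsilon^2)$, so $D=O(1)$.

We claim that $x_t=\gamma t$. If $\mu=2$, all gradients on the interval are negative by (13), and the claim follows. Otherwise $\mu=\theta/h$, and induction gives $M_t=-K\theta\varepsilon Y(th)/h$ and

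$$M_t+g_t=-\varepsilon\big(Y_h(th)+(\omega/h)Y(th)\big)<0.$$

Whenever $th\bmod2\pi\in[0,1/2]$, we have $|f'(x_t)|\ge\varepsilon\cos1\ge\varepsilon/2$. Each period begins with at least $1/(4h)$ such indices and contains at most $7/h$ indices. Hence $\mathcal G\ge\varepsilon/56$.

**Case 3: $h>1/2$ or $\omega<2h$.** For $r\in(0,1]$, take $d=1$ and $f'(x)=\max\{-r,\min\{x,r\}\}$. Use $16$ clients, with $f_1=31f$ and $f_2=\dots=f_{16}=-f$. Choose $x_0\in[3r,4r]\setminus\gamma\mathbb Z$, so that $x_t$ is never zero. Then $\alpha=30$, $\bar L=31$ and $D\le4$. We claim that

$$\gamma>r/2\ \text{ or }\ 124\,\omega r\le\gamma\quad\Longrightarrow\quad\mathcal G\ge r/100.\tag{14}$$

Taking $r=\varepsilon/248$ then settles Case 3.

To prove (14), put $H=\max\{1,\lfloor r/(2\gamma)\rfloor\}$, so that $\gamma H\ge r/4$. If $H>T/2$, then $T=1$ or $\gamma T\le r$, and in both cases $\mathcal G=r$. Assume now that $H\le T/2$.

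Call $t$ *good* unless $|x_t|\le r/2$ and $M_t=x_t$. Time $0$ is good. If $t$ is not good and client $1$ is not sampled, then $x_{t+1}=x_t$ and $M_{t+1}=(1-\omega)x_t\ne x_t$, so $t+1$ is good. By pairing consecutive times, the expected fraction of good times in any initial segment is at least $15/32$.

Consider a good time with $|x_t|\le r/2$. By symmetry, assume $M_t<x_t$. By (12), with conditional probability at least $3/4$, client $1$ occupies at most $k/4$ of the rounds $t,\dots,t+k-1$, for every $k$. On this event, we show by induction that

$$x_{t+k}\ge x_t+\gamma k/2\qquad(0\le k\le H).$$

For $k<H$, we have $|x_{t+k}|\le r$, so $f'(x_{t+k})=x_{t+k}$. The quantity $\max\{M,-r\}$ starts below $x_t$ and grows by at most $\theta r+31K\theta r\le31\omega r$ per round. If $H\ge2$, the second condition in (14) holds, so this growth is at most $\gamma/4$. The induction hypothesis therefore gives $M_{t+k}<x_{t+k}$ for $k<H$. Every client other than client $1$ then increases $x$ by $\gamma$, while client $1$ decreases it by at most $\gamma$. This completes the induction.

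On this event, $|f'(x_t)|+|f'(x_{t+H})|\ge r/8$. The same inequality is immediate if $|x_t|>r/2$. Summing over $t<T-H$ gives

$$2T\mathcal G\ge\frac r8\cdot\frac34\cdot\frac{15}{32}\cdot\frac T2,$$

which proves (14).

**The noisy version of (a).** In each case, give every client the objective $f$, and let its minibatch gradient be $\nabla f_i$ for a fresh uniform $i$. The iterates have the same law, and now $\alpha=0$. In Case 1, $|\partial_jF_i|=O(\mathbf 1\{i=j\}+1/N)$, which gives $\sigma_j=O(1/N)$. Case 2 has no noise, and Case 3 has $\bar\sigma\le31r$. Thus $\bar\sigma=O(1)$ throughout.

**Part (b).** The stated tuning has $\omega=\gamma$. Apply (14) to the noisy version of Case 3 with $r=1/124$ and $x_0=\pi r$. Since $\pi$ is transcendental, $x_0\notin T^{-1/2}\mathbb Z$ for every $T$. The function $f$ is convex, and $|f'(x)-f'(y)|\le\min\{|x-y|,1\}$, so both forms of the smoothness condition hold. ∎

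### 3.5 Proof of Theorem 4

Take $d=N=2nT$, $x_0=0$, $L_j=L=\bar L/N$ and $r=\sqrt{2D/L}$. For independent uniform signs $\zeta_i$, let

$$f_i(x)=\tfrac L2\big(x(i)-\zeta_ir\big)^2.$$

Then $f(0)-\min f=D$. The client gradients have disjoint supports, so $\operatorname{avg}_i\|\nabla f_i\|_1=\|\nabla f\|_1$ and A.4 holds with $\alpha=2$.

At least $N/2$ clients are never contacted. Given the algorithm's observations and randomness, their signs remain uniform. Each such client $i$ therefore contributes at least $Lr/N$ to $\|\nabla f(\hat x)\|_1$ in conditional expectation. Hence

$$\mathbb E\|\nabla f(\hat x)\|_1\ge\frac{Lr}2=\frac12\sqrt{\frac{\bar LD}{nT}}.$$

Some fixed choice of signs attains this bound. ∎

## 4. Conclusion

Layered momentum removes the heterogeneity threshold from FedLion. With exact local gradients, it gives the rate $O(T^{-1/2})$ for every finite $\alpha$, which no tuning of the original algorithm can guarantee. It requires upper bounds on the individual $L_j$ and $\sigma_j$, extra server buffers, and twice as many minibatch gradients in the noisy case. We have not shown that the dependence on $\alpha$ and $n$, or the noise terms, are optimal among all algorithms. The exact rate of unmodified FedLion for $1\le\alpha<\alpha_0$ also remains open.
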